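# Tight Error Bounds for PAC-Reasoning in Relational Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many false facts are derived when imperfect logical rules are applied to relational data by $k$-entailment or voting entailment. Existing bounds multiply the error made in estimating the accuracy of the rules by a factor that can grow polynomially with the test domain. For voting entailment we remove this factor once the voting threshold exceeds a critical value. For $k$-entailment we reduce it to a linear one. For rules with zero training error, we determine the order of the required training size at every voting threshold.

## 1 INTRODUCTION

This paper concerns guarantees for logical inference with rules that are only approximately true. Under classical entailment, a rule that is almost never violated can still produce a false conclusion about every object. Kuželka, Wang, Davis and Schockaert [1] therefore proposed two weaker relations. Under *$k$-entailment*, a proof may involve at most $k$ constants. Under *voting entailment*, a conclusion must be supported by at least $t$ different sets of $k$ constants.

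Their main result is a PAC bound. Suppose that training and test examples with $n$ and $u$ constants are sampled from one relational structure, and let $\nu=\min(n,u)$. With probability $1-\delta$, every theory from a class $\mathcal H$ derives at most

$$\left(q+\sqrt{\frac{\ln(2|\mathcal H|/\delta)}{\lfloor \nu/k\rfloor}}\right)\frac{u^kk^a}{t}\tag{1}$$

false literals of a predicate of arity $a$, where $q$ is its training error. There are only $u^a$ false literals, so for $a<k$ the estimation term alone can make (1) vacuous. Later concentration inequalities [2–5] refine this term, but it is still multiplied by $u^kk^a/t$.

Our main result shows that this multiplication is unnecessary. With $L=\ln(3|\mathcal H|/\delta)$, Theorem 6 replaces (1) by

$$q\,\frac{u^kk^a}{t}+O\!\left(\frac{a^2L}{\nu}\right)u^a,$$

provided that $t$ is at least a fraction of order $kL/\nu$ of the possible votes. Below that fraction, (1) is itself at least a constant times $u^a$. For the expected number of errors of $k$-entailment, we lower the estimation term from order $u^kk^a\sqrt{kL/n}$ to $u^{a+1}L/n$. When the training error is zero, we obtain matching upper and lower bounds.

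**Technical contributions.** The proofs have two main ingredients. The first is a dichotomy: either the violations of a theory are spread out enough to be detected in the training example, or they are unlikely to give many literals many votes. The second relates the voting threshold to the number of disjoint violations that a wrong literal needs.

## 2 PRELIMINARIES

We use a function-free first-order language. A *theory* is a set of closed, constant-free formulas. A *$j$-set* is a set with $j$ elements. If $f$ is a function on $j$-sets, $U_C(f)$ denotes its average over the $j$-subsets of $C$.

Section 5.2 uses two known combinatorial results.

**Fact A** (Frankl [6]). *Let $m\ge(2s-1)r$. A family of $r$-subsets of an $m$-set without $s$ pairwise disjoint members has at most $\binom mr-\binom{m-s+1}{r}$ members.*

**Fact B** (Park and Pham [7]). *For every $k$ there is $c_k>0$ with the following property. Let $\mathcal E$ be a non-empty family of $r$-subsets of a finite set, where $1\le r\le k$. Suppose that a random subset, containing each element independently with probability $\rho$, includes a member of $\mathcal E$ with probability at most $1/2$. Then there is a family $\mathcal G$ of non-empty sets such that every member of $\mathcal E$ includes a member of $\mathcal G$, and $\sum_{G\in\mathcal G}(\rho/c_k)^{|G|}\le1/2$.*

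## 3 PROBLEM SETTING

The setting is that of [1]. An *example* consists of a finite set of constants and the set of ground atoms over them that are true. The restriction of an example $\Upsilon$ to a set of constants $S$ is written $\Upsilon\langle S\rangle$. The fraction of $k$-sets $S$ with $\Upsilon\langle S\rangle\models\Phi$ is written $Q_{\Upsilon,k}(\Phi)$.

**Definition 1** (Learning setting). Let $\aleph$ be an example whose domain $\mathcal C_\aleph$ has size $N$. Let $\mathcal C_\Upsilon$ and $\mathcal C_\Gamma$ be independent, uniformly random subsets of sizes $n$ and $u$. The *training example* is $\Upsilon=\aleph\langle\mathcal C_\Upsilon\rangle$ and the *test example* is $\Gamma=\aleph\langle\mathcal C_\Gamma\rangle$. An arbitrary *masking process* $\kappa$ supplies the evidence $\kappa(\Gamma)$, a conjunction of ground literals true in $\Gamma$.

**Definition 2** (Votes). A $k$-set $S\subseteq\mathcal C_\Gamma$ *votes* for a ground literal $l$ if some $S'\subseteq S$ contains the constants of $l$, and $\Phi$ together with the evidence restricted to $S'$ is consistent and entails $l$. A literal is *derived* if it receives at least $t$ votes.

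The case $t=1$ is $k$-entailment. Voting entailment with parameter $\gamma$ is the case $t=\lceil\max\{1,\gamma u^{k-a}\}\rceil$.

We fix a predicate $p$ of arity $a$, where $1\le a<k$. For $a=k$, the difficulty described in the introduction does not arise. We put

$$r=k-a,\qquad m=u-a,\qquad \tau=t\Big/\binom mr,\qquad q=1-Q_{\Upsilon,k}(\Phi).$$

Thus $\tau$ is the required share of the possible votes, and we assume $\tau\le1$. We also assume throughout that $n,u\ge4ak$. This gives $n-a\ge n/2$, $m\ge u/2$ and $m\ge3r$, as well as

$$\binom{v-a}{r}\ge\Big(1-\frac{ar}{v}\Big)\binom vr\ge\frac12\binom vr\qquad\text{for }v\in\{u,N\}.\tag{2}$$

For a finite class $\mathcal H$ of theories and $\delta\in(0,1)$, we write $L=\ln(3|\mathcal H|/\delta)$ and $L_\eta=L+\ln(1/\eta)$.

Let $\mathrm{err}(\Phi)$ be the fraction of the false $p$-literals with pairwise distinct arguments that are derived. Little is lost by this restriction, since at most $\binom a2u^{a-1}$ false literals repeat an argument. Moreover, our upper bounds apply to each pattern of repetitions separately, with $a$ replaced by the number of distinct arguments.

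To compare with (1), write $(u)_a$ for the falling factorial. A term $q/\tau$ in a bound on $\mathrm{err}$ corresponds to

$$\frac{q\,(u)_a}{\tau}=\frac qt\binom uk(k)_a\le\frac1{k!}\cdot\frac{q\,u^kk^a}{t}\tag{3}$$

literals. Since $k\ge2$, even $2q/\tau$ is no worse than the training term of (1).

## 4 REASONING WITH INACCURATE RULES

### 4.1 FROM ERRORS TO VIOLATIONS

Fix a theory $\Phi$, and call a $k$-set $S$ *bad* if $\aleph\langle S\rangle\not\models\Phi$. For a set $J$ of at most $k$ constants, let $\theta(J)$ be the fraction of bad sets among the $k$-subsets of $\mathcal C_\aleph$ that contain $J$. Define $\theta_\Upsilon(J)$ and $\theta_\Gamma(J)$ in the same way within $\mathcal C_\Upsilon$ and $\mathcal C_\Gamma$.

From now on, $A$ denotes an $a$-set and $T$ an $r$-set. Let $R$ be the fraction of the sets $A\subseteq\mathcal C_\Gamma$ with $\theta_\Gamma(A)\ge\tau$, and let

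$$\pi(A)=P[\theta_\Gamma(A)\ge\tau\mid A\subseteq\mathcal C_\Gamma].$$

**Proposition 1.** *For every masking process, $\mathrm{err}(\Phi)\le R$. Moreover, $\mathbb E[R]$ is the average of $\pi(A)$ over $A\subseteq\mathcal C_\aleph$, $q$ is the average of $\theta_\Upsilon(A)$ over $A\subseteq\mathcal C_\Upsilon$, and $\tau\pi(A)\le\theta(A)$.*

*Proof.* If $S$ votes for $l$ and is not bad, then $\Gamma\langle S\rangle$ is a model of $\Phi$ and of the evidence used, so $l$ is true. Hence a derived false literal with argument set $A$ has $\theta_\Gamma(A)\ge\tau$. Each $A$ is the argument set of exactly $a!$ false literals, which gives the first claim. The two averages follow by double counting.

Given $A\subseteq\mathcal C_\Gamma$, the set $\mathcal C_\Gamma\setminus A$ is a uniform $m$-subset of $\mathcal C_\aleph\setminus A$. So $\theta_\Gamma(A)$ has conditional mean $\theta(A)$, and the last claim is Markov's inequality. ∎

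### 4.2 WHEN A FEW CONSTANTS CAUSE MANY ERRORS

The following variant of an example from [1, Section 4.1] will turn out to be a worst case.

**Example 2.** Let $p$ be false everywhere, let the evidence list the constants that satisfy a rare predicate $\mathit{hub}$, and consider the rule

$$\forall X_1,\dots,X_a,Y:\ \mathit{hub}(Y)\Rightarrow p(X_1,\dots,X_a).$$

If $\Upsilon$ contains no hub, then $q=0$. If $\Gamma$ contains $j$ hubs, then every false literal counted by $\mathrm{err}$ receives at least $\binom mr-\binom{m-j}r$ votes.

This suggests measuring the threshold by the number of hubs needed to reach it. We define this number and a fractional version of it:

$$s=\min\Big\{j:\binom mr-\binom{m-j}{r}\ge t\Big\},\qquad \sigma=\frac{\tau m}{r}=t\Big/\binom{m-1}{r-1}.$$

One hub supplies at most $\binom{m-1}{r-1}$ of these votes, so $\sigma\le s$. Minimality of $s$ gives $\tau>1-e^{-(s-1)r/m}$. Since $-\ln(1-\tau)\le\tau+\tau^2$ for $\tau\le 1/2$, we have

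$$\sigma\le s<1+(1+\tau)\sigma\qquad\text{if }\tau\le1/2.\tag{4}$$

## 5 PROBABILISTIC BOUNDS

After collecting tools in Section 5.1, we bound the expected error in Sections 5.2 and 5.3. There, probabilities are over $\Upsilon$ and expectations are over $\Gamma$. Section 5.4 treats the actual error, and Section 5.5 gives lower bounds.

### 5.1 CONCENTRATION INEQUALITIES

**Lemma 1** (Ai, Chen, Kuželka and Wang [5, Corollary 3]). *Let $C$ and $J$ be uniform subsets of sizes $v$ and $j$ of a finite set, where $1\le j\le v$. Let $f$ map $j$-sets to $[0,1]$, and put $\ell=v/j$. Then $\mathbb E[e^{\lambda\ell U_C(f)}]\le(\mathbb E[e^{\lambda f(J)}])^{\ell}$ for all real $\lambda$.*

With $\mu=\mathbb E[f(J)]$, the right-hand side is at most $\exp(\ell\mu(e^\lambda-1))$. The usual Chernoff bounds follow:

$$P[U_C(f)\le(1-\eta)\mu]\le e^{-\eta^2\ell\mu/2},\qquad P[U_C(f)=0]\le e^{-\ell\mu},\tag{5}$$

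$$P[U_C(f)\ge x]\le\phi(y)^{\ell x}\qquad\text{if }x>0,\ y\in[0,1],\ \mu\le yx.\tag{6}$$

Here $\phi(y)=ye^{1-y}$. This function is increasing on $[0,1]$ and satisfies $y\le\phi(y)\le ey$ and $\phi(1-\eta)\le e^{-\eta^2/2}$.

The next lemma lets us argue about one set $A$ at a time, without a union bound over these sets.

**Lemma 2.** *Let $w$ map $a$-sets to $[0,1]$, with average $\bar w>0$ over $\mathcal C_\aleph$. Let $E_A$ be events with $P[E_A\mid A\subseteq\mathcal C_\Upsilon]\le\xi$ whenever $w(A)>0$, and let $\eta\in(0,1/2]$. With probability at least $1-e^{-\eta^2n\bar w/(2a)}-\xi/\eta$, the average of $w(A)\mathbf 1(\text{not }E_A)$ over $A\subseteq\mathcal C_\Upsilon$ exceeds $(1-2\eta)\bar w$.*

*Proof.* By (5), $U_{\mathcal C_\Upsilon}(w)\le(1-\eta)\bar w$ has probability at most $e^{-\eta^2n\bar w/(2a)}$. The average of $w(A)\mathbf 1(E_A)$ has expectation at most $\xi\bar w$, so it reaches $\eta\bar w$ with probability at most $\xi/\eta$. Subtracting proves the claim. ∎

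Applied to $k$-sets, (5) only detects densities of order at least $k/n$. Much smaller densities can be detected if they are spread out.

**Lemma 3.** *Let $w(A,T)\in[0,1]$ vanish whenever $A\cap T\ne\emptyset$. Suppose that for each fixed $T$ its average over all $A\subseteq\mathcal C_\aleph$ is at most $\alpha$, and that for each fixed $A$ its average over all $T\subseteq\mathcal C_\aleph$ is at most $\beta$, where $\alpha,\beta>0$. Let $\mu$ and $\widehat w$ be its averages over the disjoint pairs $(A,T)$ in $\mathcal C_\aleph$ and in $\mathcal C_\Upsilon$, respectively. Then, for $\eta\in(0,1)$,*

$$P[\widehat w\le(1-\eta)\mu]\le\exp\Big(-\frac{\eta^2\mu}{4V}\Big),\qquad V=\frac{3a\beta}{n}+\frac{3r\alpha}{n}+\frac{9ar}{n^2}.$$

*Proof.* The proof is in Appendix A. ∎

### 5.2 ZERO TRAINING ERROR CASE

The following condition on $n$ is also necessary, up to the constant (Theorem 9).

**Theorem 3.** *There is a constant $K$, depending only on $k$, such that the following holds for every threshold $t$ and every $\varepsilon\in(0,1)$. If*

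$$n\ge KL\Big(\frac1\varepsilon+\frac us\,\varepsilon^{-1/s}\Big),$$

*then with probability at least $1-\delta$, every $\Phi\in\mathcal H$ with $q=0$ satisfies $\mathbb E[\mathrm{err}(\Phi)]\le\varepsilon$.*

*Proof.* We take $K$ sufficiently large throughout. Fix $\Phi$, and call $A$ *hidden* if $P[\theta_\Upsilon(A)=0\mid A\subseteq\mathcal C_\Upsilon]>e^{-L}$.

Suppose that a fraction at least $8aL/n$ of the $a$-sets is not hidden. Apply Lemma 2 to their indicator, with $\eta=1/2$ and $E_A=\{\theta_\Upsilon(A)=0\}$. It gives $P[q=0]\le3e^{-L}=\delta/|\mathcal H|$. So with probability at least $1-\delta$, every theory with $q=0$ has a fraction at most $8aL/n\le\varepsilon/2$ of non-hidden sets. By Proposition 1, it remains to show that $\pi(A)\le\varepsilon/2$ for every hidden $A$.

Let $\mathcal E$ be the family of $r$-sets $T\subseteq\mathcal C_\aleph\setminus A$ for which $A\cup T$ is bad. We may assume that it is non-empty. Let $f_j$ be the probability that a uniform $j$-subset of $\mathcal C_\aleph\setminus A$ includes a member of $\mathcal E$. The second inequality in (5), applied to the sample $\mathcal C_\Upsilon\setminus A$, gives

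$$f_j\le 2jL/n,\qquad\text{and in particular}\qquad\theta(A)=f_r\le2rL/n.\tag{7}$$

For $j=0$ and $j>n-a$, (7) holds trivially. There are three cases.

*Case 1: $\tau>1/4$.* Then $\pi(A)\le\theta(A)/\tau\le8rL/n\le\varepsilon/2$.

*Case 2: $\tau\le1/4$ and $\varepsilon^{-1/s}\ge s/4$.* Put $\rho=n/(4L(N-a))<1$. Averaging (7) over the size of the random subset shows that Fact B applies to $\mathcal E$. Let $\mathcal G$ be the resulting family, and put $z=4c_kLm/n$. Since $n\ge KLu/4$, we have $z\le1$, and therefore

$$\sum_{G\in\mathcal G}\Big(\frac m{N-a}\Big)^{|G|}=\sum_{G\in\mathcal G}\Big(\frac{z\rho}{c_k}\Big)^{|G|}\le z.$$

By (4), $(2s-1)r\le r+5m/8\le m$. If $\theta_\Gamma(A)\ge\tau$, then Fact A and the definition of $s$ show that $\mathcal C_\Gamma\setminus A$ includes $s$ pairwise disjoint members of $\mathcal E$, and hence of $\mathcal G$. A fixed $j$-set is included with probability at most $(m/(N-a))^j$. Summing over unordered $s$-tuples of disjoint members of $\mathcal G$ gives

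$$\pi(A)\le\frac{z^s}{s!}\le\Big(\frac{ez}s\Big)^s\le\Big(\frac{4ec_k}K\Big)^s\varepsilon\le\frac\varepsilon2.$$

*Case 3: $\tau\le1/4$ and $\varepsilon^{-1/s}<s/4$.* Then $s\ge5$, and (4) gives $\sigma\ge\max(3,s/2)$. By (6) and (7), $\pi(A)\le(2eLm/(\sigma n))^\sigma$. It therefore suffices to prove

$$\frac m\sigma\,\varepsilon^{-1/\sigma}\le\frac1\varepsilon+2e^2r\,\frac us\,\varepsilon^{-1/s}.$$

If $m/\sigma=r/\tau$ is at most $\varepsilon^{-1/2}$, the left-hand side is at most $1/\varepsilon$. Otherwise $\ln(1/\varepsilon)\le\min\{s\ln s,\,2\ln(r/\tau)\}$, and (4) yields

$$\Big(\frac1\sigma-\frac1s\Big)\ln\frac1\varepsilon\le\Big(\frac1{s\sigma}+\frac\tau s\Big)\ln\frac1\varepsilon\le\frac{\ln s}\sigma+\tau\ln\frac r\tau\le2+\ln r.$$

Together with $m/\sigma\le2u/s$, this proves the required inequality. ∎

### 5.3 GENERAL CASE

We now allow any training error. In the next bound, only $q$ is divided by $\tau$.

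**Theorem 4.** *Let $\eta\in(0,1/6]$ and $z=4uL_\eta/(\eta^2n)$. With probability at least $1-\delta$, every $\Phi\in\mathcal H$ satisfies*

$$\mathbb E[\mathrm{err}(\Phi)]\le\max\Big\{\frac{q}{(1-3\eta)\tau},\ \frac{2aL_\eta}{\eta^2n}\Big\}+\min\Big\{z,\ \Big(\frac{ez}{\sigma}\Big)^{\sigma}\Big\}.$$

*Proof.* Fix $\Phi$. Let $E_A$ be the event $\theta_\Upsilon(A)<(1-\eta)\tau\pi(A)$. Call $A$ *stable* if $P[E_A\mid A\subseteq\mathcal C_\Upsilon]\le e^{-L_\eta}$.

First let $A$ be unstable. As $\tau\pi(A)\le\theta(A)$, inequality (5) forces $\theta(A)\le4rL_\eta/(\eta^2n)\le z\tau/\sigma$. Then (6) gives $\pi(A)\le(ez/\sigma)^\sigma$, a bound which is trivial if $z>\sigma$.

We also claim that $\pi(A)\le z$. This is trivial if $u>n$. Otherwise, for an $m$-set $M\subseteq\mathcal C_\aleph\setminus A$, let $f(M)$ indicate that at least $t$ bad sets $S$ satisfy $A\subseteq S\subseteq A\cup M$. The mean of $f$ is $\pi(A)$, and averaging over $M$ gives $\theta_\Upsilon(A)\ge\tau U_{\mathcal C_\Upsilon\setminus A}(f)$. By (5),

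$$e^{-L_\eta}<\exp\big(-\eta^2\pi(A)(n-a)/(2m)\big),$$

and the claim follows. So unstable sets contribute at most the last term of the bound.

Now let $w(A)=\pi(A)$ for stable $A$, and $w(A)=0$ otherwise. Stable sets contribute $\bar w$ to $\mathbb E[R]$. If $\bar w>2aL_\eta/(\eta^2n)$, then Lemma 2 and Proposition 1 give

$$q\ge(1-\eta)(1-2\eta)\tau\bar w\ge(1-3\eta)\tau\bar w,$$

except with probability $(1+1/\eta)e^{-L_\eta}\le\delta/|\mathcal H|$. A union bound over $\mathcal H$ completes the proof. ∎

### 5.4 BOUNDS ON THE ACTUAL NUMBER OF ERRORS

Both theorems of this section follow from one statement about a single theory.

**Proposition 5.** *Let $\eta\in(0,1/4]$, $y\in(0,1)$ and $\zeta>0$ satisfy $u\zeta\ge1$, $yn\zeta\ge2$ and $\eta\tau\ge r\zeta$. Put $\delta_1=e^{-\eta^2yn\zeta/48}$ and $\delta_2=(4/\eta)\phi(y)^{u\zeta}$. For each theory, with probability at least $1-\delta_1-\delta_2$,*

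$$R\le(1+\eta)\max\Big\{a\zeta,\ \frac{q}{(1-\eta)(1-2\eta)y^2\tau}\Big\}.$$

*Proof.* Write $\tau'=(1-2\eta)\tau$, so that $\eta\tau'\ge r\zeta/2$ and $\tau'\ge2r\zeta$. We first show that for each $\varepsilon\ge a\zeta$, at least one of the following holds:

$$\text{(a)}\ \ P[q\le(1-\eta)y^2\varepsilon\tau']\le\delta_1,\qquad\qquad\text{(b)}\ \ P[R>(1+\eta)\varepsilon]\le\delta_2.$$

Set $\alpha=y\varepsilon/\eta$, $\beta=y\tau'$ and $\mu=y^2\varepsilon\tau'=\eta\alpha\beta$. Define

$$\mathcal X=\{A:\theta(A)>\beta\},\qquad\mathcal Y=\{T:\theta(T)>\alpha\},$$

and let $d_{\mathcal X}$ and $d_{\mathcal Y}$ be their densities among the $a$-subsets and $r$-subsets of $\mathcal C_\aleph$. Let $b(A,T)$ indicate that $A$ and $T$ are disjoint and that $A\cup T$ is bad. Let $b'=b\cdot\mathbf 1(A\notin\mathcal X,\,T\notin\mathcal Y)$, and let $d'$ be the average of $b'$ over disjoint pairs.

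*Step 1: if $d_{\mathcal X}\ge y\varepsilon$, or $d_{\mathcal Y}\ge\eta\beta$, or $d'\ge\mu$, then (a) holds.* In these three cases define, respectively,

$$w=b\,\mathbf 1_{\mathcal X}(A)\frac{y\varepsilon}{d_{\mathcal X}}\frac{\beta}{\theta(A)},\qquad w=b\,\mathbf 1_{\mathcal Y}(T)\frac{\eta\beta}{d_{\mathcal Y}}\frac{\alpha}{\theta(T)},\qquad w=\frac{\mu}{d'}\,b'.$$

In each case $0\le w\le b$, so $\widehat w\le q$, and the average of $w$ over disjoint pairs is $\mu$. The averages over $A$ are at most $y\varepsilon$, $\alpha$ and $\alpha$, respectively. The averages over $T$ are at most $\beta$, $\eta\beta$ and $\beta$. So Lemma 3 applies with parameters $\alpha$ and $\beta$, and

$$\frac V\mu=\frac{3a}{ny\varepsilon}+\frac{3r}{ny\eta\tau'}+\frac{9ar}{n^2y^2\varepsilon\tau'}\le\frac{3}{yn\zeta}+\frac6{yn\zeta}+\frac{9}{2(yn\zeta)^2}\le\frac{12}{yn\zeta}.$$

This proves (a).

*Step 2: otherwise (b) holds.* We now have $d_{\mathcal X}<y\varepsilon$, $d_{\mathcal Y}<y\eta\tau$ and $d'<\mu$. By (6), each of the inequalities

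$$U_{\mathcal C_\Gamma}(\mathbf 1_{\mathcal X})<\varepsilon,\qquad U_{\mathcal C_\Gamma}(\mathbf 1_{\mathcal Y})<\eta\tau\tag{8}$$

fails with probability at most $\phi(y)^{u\zeta}$.

Let $\theta'(A)$ and $\theta'_\Gamma(A)$ be the averages of $b'(A,T)$ over $T\subseteq\mathcal C_\aleph\setminus A$ and over $T\subseteq\mathcal C_\Gamma\setminus A$. Let $R'$ be the fraction of $A\subseteq\mathcal C_\Gamma$ with $\theta'_\Gamma(A)\ge\tau'$. We have $\theta'(A)\le y\tau'$ for every $A$, and $m\tau'/r\ge u\zeta\ge1$. Thus (6) gives

$$P[\theta'_\Gamma(A)\ge\tau'\mid A\subseteq\mathcal C_\Gamma]\le\phi\Big(\frac{\theta'(A)}{\tau'}\Big)^{u\zeta}\le\frac{e\,\theta'(A)}{\tau'}\,\phi(y)^{u\zeta-1}.$$

Averaging over $A$, and using $d'<y^2\varepsilon\tau'$ and $y^2\le\phi(y)$, we get $\mathbb E[R']\le e\varepsilon\phi(y)^{u\zeta}$. By Markov's inequality, $R'<\eta\varepsilon$ and (8) hold together except with probability $(2+e/\eta)\phi(y)^{u\zeta}\le\delta_2$.

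Suppose that they do hold. By (2), $\mathcal C_\Gamma$ includes fewer than $2\eta\tau\binom mr$ members of $\mathcal Y$. Hence every $A\notin\mathcal X$ with $\theta_\Gamma(A)\ge\tau$ has $\theta'_\Gamma(A)\ge\tau'$. It follows that $R\le U_{\mathcal C_\Gamma}(\mathbf 1_{\mathcal X})+R'<(1+\eta)\varepsilon$, which proves (b).

*Step 3: choosing $\varepsilon$.* Statement (b) holds for all $\varepsilon\ge1$. Let $\varepsilon_*$ be the infimum of the $\varepsilon\ge a\zeta$ for which it holds. This number is not random, and (b) holds at $\varepsilon_*$ by right-continuity. If $\varepsilon_*=a\zeta$, we are done. Otherwise (a) holds on $[a\zeta,\varepsilon_*)$, and letting $\varepsilon\uparrow\varepsilon_*$ gives $P[q<(1-\eta)y^2\varepsilon_*\tau']\le\delta_1$. Combining this with (b) at $\varepsilon_*$ proves the proposition. ∎

Taking $y$ close to $1$ gives the main result. Recall that $\nu=\min(n,u)$.

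**Theorem 6.** *Let $\eta\in(0,1/12]$, and suppose that $\tau\ge64rL_\eta/(\eta^3\nu)$. With probability at least $1-\delta$ over $\Upsilon$ and $\Gamma$, every $\Phi\in\mathcal H$ satisfies*

$$\mathrm{err}(\Phi)\le\max\Big\{\frac{1-Q_{\Upsilon,k}(\Phi)}{(1-6\eta)\,\tau},\ \frac{70\,aL_\eta}{\eta^2\nu}\Big\}.$$

*Proof.* Apply Proposition 5 with $y=1-\eta$ and $\zeta=64L_\eta/(\eta^2\nu)$. Then $\delta_1\le e^{-L_\eta}$ and $\delta_2\le(4/\eta)e^{-32L_\eta}\le e^{-L_\eta}$, so $|\mathcal H|(\delta_1+\delta_2)\le\delta$. It remains to note that $64(1+\eta)\le70$, and that

$$\frac{(1-\eta)^3(1-2\eta)}{1+\eta}\ge(1-\eta)^4(1-2\eta)\ge1-6\eta.\qquad∎$$

The bound stated in the introduction follows by taking $\eta=1/12$, using (3), and adding the literals with repeated arguments.

When $q=0$, a small $y$ costs nothing. This helps when the training example is much larger than the test example. Define

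$$s^*=\frac{L}{\ln(1+n/u)}.$$

**Theorem 7.** *With probability at least $1-\delta$, the following holds for every $\Phi\in\mathcal H$ with $q=0$.*

*(i) If $s^*\le1$, then $\mathrm{err}(\Phi)=0$, whatever the threshold.*

*(ii) If $s^*>1$ and $\tau\ge8400\,rs^*/u$, then $\mathrm{err}(\Phi)\le2625\,as^*/u$.*

*Proof.* Put $x=n/u$.

(i) Here $1+x\ge3|\mathcal H|/\delta$, so $n\ge u$. Let $f$ be the probability that $\mathcal C_\Gamma$ includes a bad set. Applying (5) to $u$-sets gives $P[q=0]\le e^{-fx}$. By independence,

$$P[q=0,\ R>0]\le fe^{-fx}\le\frac1{ex}\le\frac1{1+x}\le\frac\delta{|\mathcal H|}.$$

(ii) Apply Proposition 5 with $\eta=1/4$, $y=1/(e\sqrt{1+x})$ and $\zeta=2100s^*/u$. Since $\ln(1+x)\le x/\sqrt{1+x}$, we have $yn\zeta\ge2100L/e\ge768L$, so $\delta_1\le e^{-L}$. Since $\phi(y)\le(1+x)^{-1/2}$, we have $\delta_2\le16e^{-1050L}\le e^{-L}$.

In both cases, a union bound over $\mathcal H$ finishes the proof. ∎

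**Remark 8.** Theorem 6 extends to classes of VC-dimension $d$ on size-$k$ fragments, as studied in [2], with $|\mathcal H|$ replaced by $(n+u)^{kd}$. Its proof uses only that each of the two samples is uniform. We may therefore condition on $\mathcal C_\Upsilon\cup\mathcal C_\Gamma$ and treat this set as $\mathcal C_\aleph$. By Sauer's lemma, at most $(n+u)^{kd}$ different families of bad sets occur on it.

### 5.5 LOWER BOUNDS

An *instance* consists of a structure $\aleph$, a masking process, and a class $\mathcal H$ of a prescribed size.

**Theorem 9.** *Let $\delta\le1/8$, and let $|\mathcal H|,n,u,k,a,t$ be given.*

*(i) Suppose that $\varepsilon\le1/4$ and $n<\frac L{25}\big(\frac1\varepsilon+\frac us\varepsilon^{-1/s}\big)$. Then there is an instance in which, with probability greater than $\delta$, some $\Phi\in\mathcal H$ has $q=0$ and $\mathbb E[\mathrm{err}(\Phi)]>\varepsilon$.*

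*(ii) Let $j$ be an integer with $1\le j\le\min(s^*/20,\,u/2)$. Then there is an instance in which, with probability greater than $\delta$, some $\Phi\in\mathcal H$ has $q=0$ and $\mathrm{err}(\Phi)\ge1-e^{-aj/u}$. If $s\le j$, the same holds with $\mathrm{err}(\Phi)=1$.*

*Proof.* The constructions, which build on Example 2, are in Appendix A. ∎

**Remark 10.** The term $q/\tau$ cannot be replaced by $cq/\tau$ with $c<1$. Let $n=u=N\to\infty$ and $\tau\to\tau_0$, where $0<\tau_0<\tau_1<1$. Mark each $k$-set independently with probability $\tau_1$, and let an observed predicate $\mathit{mark}$ hold on all orderings of marked sets. Let $p$ be false everywhere, and use the rule $\mathit{mark}(X_1,\dots,X_k)\Rightarrow p(X_1,\dots,X_a)$. By Hoeffding's inequality and a union bound, $\theta(A)=\tau_1+o(1)$ for all $A$ with high probability. Then $\mathrm{err}=1$, while $q/\tau\to\tau_1/\tau_0$, which can be arbitrarily close to $1$.

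## 6 SUMMARY OF RESULTS

The table compares orders of magnitude for fixed $k$. The middle column combines the counting argument of [1] with the Bernstein inequalities of [3, 5].

| Quantity | From [1] | [1] with [3, 5] | This paper |
|---|---|---|---|
| $n$ for expected error $\varepsilon$, $q=0$, $k$-entailment | $Lu^{k-a}/\varepsilon$ | $Lu^{k-a}/\varepsilon$ | $Lu/\varepsilon$ |
| $n$ for expected error $\varepsilon$, $q=0$, voting | $L/(\tau\varepsilon)$ | $L/(\tau\varepsilon)$ | $L/\varepsilon+L(u/s)\varepsilon^{-1/s}$ |
| Estimation term in $\mathbb E[\mathrm{err}]$, $k$-entailment | $u^{k-a}\sqrt{L/n}$ | $u^{k-a}L/n$ | $uL/n$ |
| Estimation term in $\mathrm{err}$, voting with $\tau\gtrsim L/\nu$ | $\tau^{-1}\sqrt{L/\nu}$ | $\tau^{-1}L/\nu$ | $L/\nu$ |

The middle column cannot be improved by estimating $Q$ more accurately. In the instances for Theorem 9(i), a theory with $q=0$ has $1-Q_{\aleph,k}(\Phi)$ of order $\min(1,kL/n)$.

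### 6.1 $k$-ENTAILMENT

The training size required in [1, Section 6.3] grows exponentially with $k$. Theorem 4 shows that $n=O(Lu/\varepsilon)$ suffices when $q=0$, with an absolute constant. By Theorem 9(i), this is optimal for every $k>a$. For $k=a+1$ the rate of [1] was therefore already optimal, and for larger $k$ we gain a factor $u^{k-a-1}$.

Controlling the actual error of all consistent theories at once is much more expensive. Theorems 7(i) and 9(ii) show that $1+n/u$ must then be polynomial in $|\mathcal H|/\delta$, and that this suffices.

### 6.2 VOTING

For $q=0$, the order of the required training size depends on $t$ only through $s$. Demanding $\binom{m-1}{r-1}$ votes is thus no safer than demanding one. A single further vote changes $u/\varepsilon$ into $1/\varepsilon+u/\sqrt\varepsilon$.

For the actual error, the critical vote share is of order $rs^*/u$. Suppose that $20\le s^*\le u/k$. Below a constant multiple of this share, (4) and Theorem 9(ii) show that a consistent theory may derive every false literal. Above a larger multiple, its error is $O(as^*/u)$, and this order is attained. When $n\le u$, the ratio $s^*/u$ is of order $L/n$. In that range, for fixed $\eta$, both the hypothesis and the estimation term of Theorem 6 are optimal up to constants.

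## 7 RELATED WORK

The closest work is [1]. The setting, both inference relations, and the observation that only bad sets vote for false literals are taken from it. Kuželka, Wang and Schockaert [2] extended its estimates of $Q$ to classes of finite VC-dimension. Ai, Kuželka and Wang [3, 4] proved Bernstein and Serfling-type inequalities for such estimates, and Lemma 1 comes from their later work with Chen [5]. These papers control the total density of violations. Our bounds also use how the violations are distributed over literals.

Several of our tools have older origins. Lemma 3 is in the spirit of Janson's lower-tail inequality [8]. Its proof combines Hoeffding's averaging argument [9], the coupling behind [1, Lemma 3], and self-bounding functions [10]. Discarding high-degree parts before bounding an upper tail is familiar from the deletion method [11]. The count of disjoint sets in Theorem 3 is the argument of Erdős and Tetali [12].

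PAC semantics is due to Valiant [13], and Belle and Juba [14] developed implicit learning in it for first-order logic. That line of work assumes independent examples. High-arity PAC learning [15] also samples induced substructures, but it measures the loss on a random tuple and does not consider inference over a whole test domain.

## 8 CONCLUSIONS

The number of errors made by $k$-entailment and voting entailment can be bounded without amplifying the estimation error in the way that the training error is amplified. For consistent theories, this gives the optimal order of the training size at every threshold, and locates the vote share at which voting becomes reliable.

The numerical constants have not been optimized. Our lower bounds concern guarantees that hold for all theories in a class, and do not exclude better guarantees for a particular learning algorithm. We also leave open the exact trade-off between training error and threshold when $q>0$ and $n$ is much larger than $u$.

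## References

[1] O. Kuželka, Y. Wang, J. Davis, S. Schockaert. PAC-reasoning in relational domains. UAI 2018. arXiv:1803.05768.

[2] O. Kuželka, Y. Wang, S. Schockaert. VC-dimension based generalization bounds for relational learning. ECML PKDD 2018. arXiv:1804.06188.

[3] J. Ai, O. Kuželka, Y. Wang. Hoeffding and Bernstein inequalities for U-statistics without replacement. *Statist. Probab. Lett.* 187, 2022.

[4] J. Ai, O. Kuželka, Y. Wang. Hoeffding–Serfling inequality for U-statistics without replacement. *J. Theoret. Probab.* 36, 2023.

[5] J. Ai, Y. Chen, O. Kuželka, Y. Wang. Removing the floor from Hoeffding and Bernstein inequalities for finite-population U-statistics. arXiv:2611.10551, 2026.

[6] P. Frankl. Improved bounds for Erdős' matching conjecture. *J. Combin. Theory Ser. A* 120, 2013.

[7] J. Park, H. T. Pham. A proof of the Kahn–Kalai conjecture. *J. Amer. Math. Soc.* 37, 2024.

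[8] S. Janson. Poisson approximation for large deviations. *Random Structures Algorithms* 1, 1990.

[9] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[10] S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. *Random Structures Algorithms* 16, 2000.

[11] S. Janson, A. Ruciński. The deletion method for upper tail estimates. *Combinatorica* 24, 2004.

[12] P. Erdős, P. Tetali. Representations of integers as the sum of $k$ terms. *Random Structures Algorithms* 1, 1990.

[13] L. G. Valiant. Robust logics. *Artificial Intelligence* 117, 2000.

[14] V. Belle, B. Juba. Implicitly learning to reason in first-order logic. NeurIPS 2019. arXiv:1906.10106.

[15] L. N. Coregliano, M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

## A OMITTED PROOFS

**Proof of Lemma 3.** We use the following theorem from [10]. Let $F\ge0$ be a function of independent variables, and let $F_i$ not depend on the $i$-th variable. If $0\le F-F_i\le1$ and $\sum_i(F-F_i)\le F$, then for $\xi\ge0$,

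$$\ln\mathbb E\big[e^{-\xi(F-\mathbb E[F])}\big]\le(e^{-\xi}+\xi-1)\,\mathbb E[F]\le\tfrac12\xi^2\,\mathbb E[F].\tag{9}$$

Put $\ell_1=\lfloor n/(2a)\rfloor\ge n/(3a)$ and $\ell_2=\lfloor n/(2r)\rfloor\ge n/(3r)$. Draw $a$-sets $A_1,\dots,A_{\ell_1}$ and $r$-sets $T_1,\dots,T_{\ell_2}$ independently and uniformly from $\mathcal C_\aleph$. Their union has at most $n$ elements. Let $\mathcal C_\Upsilon$ be a uniform $n$-set containing it.

The joint law is invariant under permutations of $\mathcal C_\aleph$, so $\mathcal C_\Upsilon$ is uniform. Given $\mathcal C_\Upsilon$, each pair $(A_i,T_j)$ is disjoint with probability $\omega=\binom{N-a}r/\binom Nr\ge1/2$, and is then uniform among the disjoint pairs in $\mathcal C_\Upsilon$. Hence $Z=\sum_{i,j}w(A_i,T_j)$ satisfies

$$\mathbb E[Z\mid\mathcal C_\Upsilon]=\ell_1\ell_2\omega\widehat w,\qquad\mathbb E[Z]=\ell_1\ell_2\omega\mu.$$

Fix $\lambda>0$. Let $g(T)=\sum_iw(A_i,T)$, and let $G$ be the average of $1-e^{-\lambda g(T)}$ over all $T$. Then

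$$\mathbb E[e^{-\lambda Z}\mid A_1,\dots,A_{\ell_1}]=(1-G)^{\ell_2}\le e^{-\ell_2G}.$$

Define $G_i$ like $G$, with $A_i$ omitted. We have $0\le G-G_i\le\lambda\beta$. Since $x\mapsto1-e^{-\lambda x}$ is concave and vanishes at $0$, omitting $A_i$ reduces $1-e^{-\lambda g(T)}$ by at most a fraction $w(A_i,T)/g(T)$. So $\sum_i(G-G_i)\le G$. Applying (9) to $F=G/(\lambda\beta)$ with $\xi=\ell_2\lambda\beta$ gives

$$\ln\mathbb E[e^{-\lambda Z}]\le-\ell_2\mathbb E[G]+\tfrac12\lambda\beta\ell_2^2\,\mathbb E[G].$$

For each fixed $T$, independence gives $\mathbb E[g(T)^2]\le(1+\ell_1\alpha)\mathbb E[g(T)]$. From $x-x^2/2\le1-e^{-x}\le x$ we obtain

$$\lambda\mathbb E[Z]-\tfrac12\lambda^2(1+\ell_1\alpha)\mathbb E[Z]\le\ell_2\mathbb E[G]\le\lambda\mathbb E[Z].$$

With $D=1+\ell_1\alpha+\ell_2\beta$, it follows that $\ln\mathbb E[e^{-\lambda Z}]\le(-\lambda+\lambda^2D/2)\,\mathbb E[Z]$. By Jensen's inequality, the same bound holds with $Z$ replaced by $\mathbb E[Z\mid\mathcal C_\Upsilon]$. Markov's inequality with $\lambda=\eta/D$ now yields

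$$P[\widehat w\le(1-\eta)\mu]\le\exp\Big(-\frac{\eta^2\ell_1\ell_2\omega\mu}{2D}\Big).$$

The lemma follows because $\omega\ge1/2$ and $D/(\ell_1\ell_2)\le V$. ∎

**Proof of Theorem 9.** Let $h=|\mathcal H|$. We use unary predicates $\mathit{hub}_1,\dots,\mathit{hub}_h$, whose true atoms form the evidence, and we let $p$ be false everywhere. The class $\mathcal H$ is either $\{\Phi_1,\dots,\Phi_h\}$ or $\{\Psi_1,\dots,\Psi_h\}$. Here $\Phi_i$ is the rule of Example 2 for $\mathit{hub}_i$, and

$$\Psi_i=\forall X_1,\dots,X_a:\ \big(\mathit{hub}_i(X_1)\vee\dots\vee\mathit{hub}_i(X_a)\big)\Rightarrow p(X_1,\dots,X_a).$$

If $\Upsilon$ has no $i$-hub, then both rules have $q=0$. If $\Gamma$ has $B_i$ such hubs, then $\mathrm{err}(\Psi_i)\ge1-(1-B_i/u)^a$, and $\mathrm{err}(\Phi_i)=1$ whenever $B_i\ge s$.

Given $\rho\in(0,1)$, take structures with $N\to\infty$ in which the frequencies of the $2^h$ hub patterns converge to those of $h$ independent Bernoulli($\rho$) variables. The labels of the $n+u$ sampled constants then converge in total variation to independent labels. The strict inequalities below may therefore be checked in the limit, where $B_i$ has the law of $B\sim\mathrm{Bin}(u,\rho)$.

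We use three elementary facts. First, $h$ independent events of probability at least $2\delta/h$ have a union of probability at least $1-e^{-2\delta}>\delta$. Second, $P[B\ge j]\ge1/2$ if $\rho\ge j/u$, since an integer mean of a binomial variable is also its median. Third, considering $j$ disjoint groups of $\lfloor u/j\rfloor$ trials gives

$$P[B\ge j]\ge\big(1-(1-\rho)^{u/(2j)}\big)^j\qquad(1\le j\le u).\tag{10}$$

(i) Choose $\rho$ with $(1-\rho)^n=2\delta/h$. With probability greater than $\delta$, some $i$ has no hub in $\Upsilon$. If neither class gives the required instance, then $\rho\le\varepsilon$ and $P[B\ge s]\le\varepsilon$. The latter forces $\rho<s/u$, so (10) gives $(\rho u/(4s))^s\le\varepsilon$. Hence

$$\frac1\varepsilon+\frac us\,\varepsilon^{-1/s}\le\frac5\rho.$$

On the other hand, $\rho\le1/4$ and $h/\delta\ge8$ give $2\rho n\ge\ln(h/(2\delta))\ge2L/5$. So $5/\rho\le25n/L$, which contradicts the assumption on $n$.

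(ii) It suffices to find $\rho$ for which $W=(1-\rho)^nP[B\ge j]$ is at least $2\delta/h$. Put $x=n/u$. If $x\ge1$, take $1-\rho=e^{-j/n}$. By (10),

$$W\ge e^{-j}\big(1-e^{-1/(2x)}\big)^j\ge\big(e(1+2x)\big)^{-j}\ge(1+x)^{-4j}.$$

If $x<1$, take $\rho=j/u\le1/2$. Then $1-\rho\ge4^{-\rho}$ and $2^x\le1+x$, so $W\ge\frac12\,4^{-jx}\ge\frac12(1+x)^{-2j}$.

In both cases, $j\le s^*/20$ gives $W\ge\frac12e^{-L/5}$. Finally, $h/\delta\ge8$ implies $L/5\le\ln(h/(4\delta))$, so $W\ge2\delta/h$. ∎
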